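# RICH FAMILIES ARE OPTIMAL FOR SEPARABLE REDUCTION OF FRÉCHET SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabian and Ioffe proved that the separable subspaces which reduce the Fréchet subdifferentiability of a function always include a rich family. We prove the converse. For every rich family $\mathcal R$ in a non-zero Banach space there is a $1$-Lipschitz function $f$ such that each closed separable subspace $V\notin\mathcal R$ contains a point where $f|_V$ has Fréchet derivative zero and $f$ has no Fréchet subgradient. Thus in no Banach space can richness be replaced by a stronger notion of largeness. A second construction gives the corresponding converse for the reduction of norms of subgradients, and applies also to the limiting, approximate and Clarke subdifferentials. In Hilbert spaces, among subspaces containing a fixed infinite-dimensional separable one, the differentiability of a single convex function is enough to force membership in $\mathcal R$. As a consequence, we determine exactly which extra properties can be demanded of a separable reducing subspace.

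*Key words and phrases.* Separable reduction, rich family, Fréchet subdifferential, distance function, porosity, Jónsson cardinal.

## 1. Prologue/warming up

A separable reduction theorem supplies many separable subspaces on which a function behaves as it does on the whole space. These subspaces come from a closing-off procedure, and so they look very special. It is natural to ask whether they have to be special, or whether a better proof would supply many more.

Let us first examine continuity. Say that a closed subspace $V$ reduces the continuity of $f$ if $f$ is continuous at every $x\in V$ at which $f|_V$ is. In $X=\ell_2(\Gamma)$, let $N_n$ be a maximal set of finitely supported unit vectors with mutual distances at least $1/n$, and put $A:=\bigcup_n(1+1/n)N_n$. The characteristic function $1_A$ is discontinuous at every unit vector. If $V$ reduces its continuity, each unit vector of $V$ is therefore a limit of points of $V\cap A$.

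The points $a\in A$ are centers of pairwise disjoint balls, say of radii $r_a$. List the support of $a$, with repetitions, as $\gamma_1(a),\gamma_2(a),\dots$, and put
$$A_j:=\{a+te_{\gamma_j(a)}:\ a\in A,\ 0<t<r_a\}.$$
If $V$ also reduces the continuity of every $1_{A_j}$, then $a\in V\cap A$ forces $e_{\gamma_j(a)}\in V$ for all $j$. Hence $V=\ell_2(C)$ for some $C\subset\Gamma$. For these functions, only the coordinate subspaces work.

This argument used coordinates, countably many functions, and jumps on very thin sets. We shall obtain the same effect in every Banach space, for every rich family, with one Lipschitz function.

Throughout, $X$ is a non-zero real Banach space, with closed unit ball $B_X$ and unit sphere $S_X$. We write $B(x,r)$ for open balls, $d_A$ for the distance to a set $A$, and $\mathcal S(X)$ for the family of closed separable subspaces. The Fréchet subdifferential $\partial_Ff(x)$ consists of those $x^*\in X^*$ for which $f(x+h)\ge f(x)+\langle x^*,h\rangle-o(\|h\|)$.

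**Definition 1.1.** A family $\mathcal R\subset\mathcal S(X)$ is *rich* [Borwein-Moors00] if every member of $\mathcal S(X)$ lies in a member of $\mathcal R$, and $\overline{\bigcup V_n}\in\mathcal R$ for each increasing sequence $(V_n)$ in $\mathcal R$.

A closed subspace $V$ *reduces* $f:X\to\mathbb R$ if $\partial_Ff(x)\ne\emptyset$ for every $x\in V$ with $\partial_F(f|_V)(x)\ne\emptyset$. The family of all $V\in\mathcal S(X)$ that reduce $f$ is denoted by $\mathcal D(f)$.

Countable intersections of rich families are rich, so [Fabian-Ioffe15, Theorem 4.1 and Corollary 4.2] contain the following statement.

**Theorem 1.2.** *For every $f:X\to\mathbb R$ there is a rich family $\mathcal R$ such that, for all $V\in\mathcal R$, $x\in V$ and rational $c\ge0$:*

*(i) if $\partial_F(f|_V)(x)$ has an element of norm at most $c$, then so has $\partial_Ff(x)$;*

*(ii) if $f|_V$ is Fréchet differentiable at $x$, then so is $f$.*

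*In particular, $\mathcal R\subset\mathcal D(f)$.*

Our main result, Theorem 5.1, gives the opposite inclusion: every rich family contains $\mathcal D(f)$ for some Lipschitz $f$.

Reductions of this kind go back to Gregory for convex functions (see [Phelps93]), and to [Preiss84] and [Fabian-Zhivkov85]. For (ii), see also [Lindenstrauss-Preiss-Tišer12]. Later, [Cúth-Fabian15] gave an isometric form of (i) in Asplund spaces, and [Fabian-Ioffe-Revalski22] treated slopes. Closest to our question are [Cúth-Kalenda14] and [Cúth18], which show that rich families, suitable models and $\omega$-monotone mappings are equivalent methods of reduction in Banach spaces. They do not address whether subdifferentials need the full strength of these methods, and we know of no earlier result showing that they do.

## 2. Representation of rich families by invariant subspaces

A family $(A_i)_{i\in I}$ of subsets of $X$ is *$\delta$-separated* if $\|x-y\|\ge\delta$ whenever $x\in A_i$, $y\in A_j$ and $i\ne j$. It is *separated* if this holds for some $\delta>0$, and *$\sigma$-separated* if it is a countable union of separated families. We use the same words for families of points. A separable set meets only countably many members of a $\sigma$-separated family.

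The following lemma is a convex variant of the theorem of [Stone48], proved by iterating his well-ordering argument. For related uses of that argument in renorming theory, see [Orihuela-Troyanski09]. Convexity will be needed only in Section 4.

**Lemma 2.1.** *The norm topology of $X$ has a $\sigma$-separated base $\mathcal B$ consisting of non-empty bounded open convex sets.*

*Proof.* Fix $r>0$. Call a set *tame* if it is the union of a $\sigma$-separated family of convex sets, and *$r$-tame* if these can be taken of diameter at most $2r$. We need three facts.

(a) *The union of a $\sigma$-separated family of $r$-tame sets is $r$-tame.* It suffices to consider a $\delta$-separated family $(A_i)$. Let $\mathcal C_{i,n}$, $n\in\mathbb N$, be separated families witnessing that $A_i$ is $r$-tame. For fixed $n$ and $k$, the members of all those $\mathcal C_{i,n}$ which are $1/k$-separated form a $\min\{\delta,1/k\}$-separated family.

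(b) *The intersection of a tame set and an $r$-tame set is $r$-tame.* Take pairwise intersections of the convex sets.

(c) *If $Y$ is a linear subspace and $q>0$, then $\{d_Y>q\}$ is tame.* Well-order the unit ball of $Y^\perp$ as $(x^*_\beta)$, so that $d_Y=\sup_\beta x^*_\beta$. Our set is the union of the convex sets
$$\{x:\ \langle x^*_\beta,x\rangle>q+1/n,\ \ \langle x^*_\gamma,x\rangle\le q\text{ for all }\gamma<\beta\},$$
and these are $1/n$-separated for fixed $n$.

We claim that $\{d_Y<s\}$ is $r$-tame for every linear subspace $Y$ and every $0<s\le r$. We use induction on the density $\lambda$ of $Y$. If $Y$ is separable, the set is a countable union of balls of radius $s$. Otherwise let $(y_\alpha)_{\alpha<\lambda}$ be dense in $Y$, and put
$$Y_\alpha:=\operatorname{span}\{y_\beta:\beta\le\alpha\},\qquad Y^-_\alpha:=\operatorname{span}\{y_\beta:\beta<\alpha\}.$$
For rationals $0<p<q<s$, the sets
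$$A_{\alpha,p,q}:=\{d_{Y_\alpha}<p\}\cap\{d_{Y_\alpha^-}>q\},\qquad\alpha<\lambda,$$
are $(q-p)$-separated. They are $r$-tame by the induction hypothesis, (b) and (c). Suppose that $d_Y(x)<s\le\|x\|$, and take the least $\alpha$ with $d_{Y_\alpha}(x)<s$. Then $d_{Y^-_\alpha}(x)\ge s$, so $x\in A_{\alpha,p,q}$ for some $p,q$. Thus $\{d_Y<s\}$ is the union of $B(0,s)$ and all the $A_{\alpha,p,q}$, and (a) proves the claim.

In particular, $X$ is $r$-tame. In each $\delta$-separated family witnessing this, replace every non-empty member $C$ by $C+B(0,\min\{r,\delta/3\})$. We obtain a $\sigma$-separated cover of $X$ by open convex sets of diameter at most $4r$. Unite these covers for $r=1,\frac12,\frac13,\dots$ □

Let $\Phi=(\Phi_n)$ be a sequence of continuous mappings from $X$ into $B_X$. A closed subspace $V$ is *$\Phi$-invariant* if $\Phi_n(V)\subset V$ for all $n$. The next proposition is an analogue of the description of closed unbounded families of countable sets in [Kueker77]; compare also [Cúth18, Theorem 19]. For us it is essential that the mappings are continuous and have only one variable.

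**Proposition 2.2.** *For every rich family $\mathcal R\subset\mathcal S(X)$ there is a sequence $\Phi$ of continuous mappings $X\to B_X$ such that every $\Phi$-invariant $V\in\mathcal S(X)$ belongs to $\mathcal R$.*

*Proof.* Let $(A_i)$ be a $\sigma$-separated family of non-empty sets, and let $E_i\in\mathcal S(X)$. Invariance under countably many continuous mappings can enforce all the implications
$$V\cap A_i\ne\emptyset\ \Longrightarrow\ E_i\subset V.\tag{2.1}$$
Indeed, let $(u_{i,l})_{l\in\mathbb N}$ be dense in $B_{E_i}$. For each of the countably many separated subfamilies $(A_i)_{i\in J}$, with separation constant $\delta\le1$, use the mappings
$$x\longmapsto\sum_{i\in J}\big(\delta/3-d_{A_i}(x)\big)^+u_{i,l},\qquad l\in\mathbb N.$$
Locally, at most one summand is non-zero. On $A_i$ the value is $(\delta/3)u_{i,l}$.

If $X$ is separable, then $X\in\mathcal R$, and the single implication with $A_1=E_1=X$ suffices. Assume that the density $\kappa$ of $X$ is uncountable. The set $\Gamma$ of non-empty finite subsets of $\mathcal B$ has cardinality $\kappa$. By Riesz's lemma, a maximal $\frac12$-separated subset of $S_X$ has dense span. So there is a $\frac12$-separated family $(e_a)_{a\in\Gamma}$ of unit vectors. The family
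$$e_a+\tfrac18e_b,\qquad(a,b)\in\Gamma\times\Gamma,$$
is $\frac1{16}$-separated: different first indices give distance at least $\frac12-\frac14$, and equal first indices give distance at least $\frac1{16}$.

By induction on the size of $a\in\Gamma$, choose $E_a\in\mathcal R$ which meets every $U\in a$ and contains $E_b$ for all non-empty $b\subset a$. By (2.1), there is a sequence $\Phi$ such that each $\Phi$-invariant $V$ satisfies, for all $U\in\mathcal B$ and $a,b\in\Gamma$,
$$V\cap U\ne\emptyset\Rightarrow e_{\{U\}}\in V,\qquad e_a+\tfrac18e_b\in V\Rightarrow e_{a\cup b}\in V,\qquad e_a\in V\Rightarrow E_a\subset V.$$

Let such a $V$ be separable. Enumerate the members of $\mathcal B$ that meet it as $U_1,U_2,\dots$, and put $a_n:=\{U_1,\dots,U_n\}$. The first two implications give $e_{a_n}\in V$ for every $n$, and the third gives $E_{a_n}\subset V$. The increasing union $\bigcup E_{a_n}$ meets every $U_j$, so it is dense in $V$. Hence $V\in\mathcal R$. □

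## 3. Open sets associated with the mappings in Proposition 2.2

For an open set $W\subsetneq X$ put $\varrho_W:=d_{X\setminus W}$. We say that $W$ *rejects* a closed subspace $V$ if there is $x\in V\setminus W$ such that
$$\varrho_W(x+h)=o(\|h\|)\ \text{ holds for }h\in V,\ \text{ but fails for }h\in X.\tag{3.1}$$
The failure in $X$ means that $X\setminus W$ is porous at $x$. Porosity is a classical source of non-differentiability; see [Lindenstrauss-Preiss-Tišer12].

A point $x$ as in (3.1) lies in $\overline W$, and (3.1) depends only on the part of $W$ near $x$. Rejection is unaffected by positive dilations of $W$. Note also that if $W$ is a union of pairwise disjoint open balls, and $B(c,\rho)$ is one of them, then $\varrho_W\le\rho$ on this ball and $\varrho_W(c)=\rho$.

**Proposition 3.1.** *For every sequence $\Phi$ of continuous mappings $X\to B_X$ there is an open set $W\subsetneq X$ which rejects every closed subspace that is not $\Phi$-invariant.*

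*Proof.* We construct a tree of balls and two kinds of open sets. Sets of the first kind force a subspace to follow an infinite branch of the tree. Sets of the second kind test its invariance at the limit of that branch.

*Step 1: the tree.* Every node $s$ has a level $|s|$, a number $\rho_s>0$, and a set $P_s$ lying on a sphere centered at the origin. The root has level $0$, number $1$, and set $S_X$.

Given $s$ and $n\ge1$, put $r:=4^{-n-1}\rho_s$ and choose a maximal $2r$-separated subset of $P_s$. Each point $z$ of this subset gives a child $t=(s,n,z)$ of $s$, with $|t|:=|s|+1$ and
$$c_t:=z+4r\frac z{\|z\|},\qquad r_t:=r,\qquad\rho_t:=\frac{r_t}{4|t|},$$
$$T_t:=B(c_t,r_t),\qquad C_t:=B(c_t,\rho_t),\qquad P_t:=\{y\in B(c_t,\rho_t/2):\ \|y\|=\|c_t\|\}.$$
If $t$ is a child of $s$, then
$$3r_t<\|w\|-\|y\|<5r_t\qquad\text{for all }w\in T_t,\ y\in P_s.\tag{3.2}$$

The balls $T_t$ belonging to the children of $s$ are pairwise disjoint. For different $n$ this follows from (3.2). For equal $n$ their centers are at least $2r$ apart. Moreover, $T_t\subset B(z,5r)$ and $5r<\rho_s/2$. So $T_t\subset C_s\subset T_s$ if $s$ is not the root, and the balls of the first level lie in
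$$Q:=\{y\in X:\ 1\le\|y\|\le3/2\}.$$
It follows that the balls $T_t$ of any fixed level are pairwise disjoint and lie in $Q$.

*Step 2: forcing a branch.* For $k\ge1$ put
$$O_k:=\bigcup_{|t|=k}B(c_t,\rho_t/4).$$

*Claim.* *Suppose that $O_k$ does not reject $V$, that $|s|=k-1$, and that $y\in V\cap P_s$. Then for every $\varepsilon>0$ there is a child $t$ of $s$ with $T_t\subset B(y,\varepsilon)$ and $V\cap P_t\ne\emptyset$.*

Near $y$, only the children of $s$ contribute to $O_k$. Hence $y\notin O_k$, by (3.2). The maximality in Step 1 gives children $t$ with arbitrarily small $r_t$ and $\|c_t-y\|<6r_t$. For them
$$\varrho_{O_k}(c_t)=\frac{r_t}{16k}>\frac{\|c_t-y\|}{96k}.$$
Since $V$ is not rejected, $\varrho_{O_k}$ cannot vanish on a neighborhood of $y$ in $V$. So there are a child $t$ of $s$ and a point $v\in V\cap B(c_t,\rho_t/4)$ with $\|v-y\|<\varepsilon/2$. By (3.2), $3r_t<\|v-y\|$, and thus $T_t\subset B(y,\varepsilon)$. The multiple $\|c_t\|v/\|v\|$ is at distance less than $\rho_t/4$ from $v$, so it belongs to $V\cap P_t$. The claim is proved.

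*Step 3: testing invariance.* Let $\Psi:X\to B_X$ be continuous and let $m\ge1$ be an integer. For each node $t$ with $|t|\ge m$ and $m\|\Psi(c_t)\|\ge2$, define
$$H_t:=B\big(c_t+m\rho_t\Psi(c_t),\ \rho_t\big).$$
Let $O=O(\Psi,m)$ be the union of these balls. Since $(m+1)\rho_t\le r_t/2$, we have
$$H_t\subset B(c_t,r_t/2)\setminus C_t.\tag{3.3}$$
Incomparable nodes have disjoint balls $T_t$, and the balls of the proper descendants of $t$ lie in $C_t$. Therefore the $H_t$ are pairwise disjoint.

Suppose that no $O_k$ rejects $V$, and that $\Psi(y)\notin V$ for some $y\in S_V$. Choose $m$ and $\varepsilon>0$ such that
$$m\,d_V(\Psi(w))\ge2\qquad\text{for all }w\in B(y,\varepsilon).\tag{3.4}$$
We show that $O=O(\Psi,m)$ rejects $V$.

Repeated use of the claim gives a branch $s_1,s_2,\dots$, with $|s_k|=k$ and $T_{s_1}\subset B(y,\varepsilon)$, and points $v_k\in V\cap P_{s_k}$. The radii along the branch tend to zero, and $\overline{C_{s_{k+1}}}\subset T_{s_{k+1}}\subset C_{s_k}$. So $(v_k)$ converges to a point $x\in V\cap\bigcap_kC_{s_k}$.

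Let $k\ge m$. By (3.4), the ball $H_{s_k}$ is defined, and its center $b_k$ satisfies
$$d_V(b_k)\ge2\rho_{s_k}-\|c_{s_k}-x\|>\rho_{s_k}.$$
Thus $H_{s_k}$ misses $V$. On the other hand, $b_k\to x$ and
$$\varrho_O(b_k)=\rho_{s_k}>\frac{\|b_k-x\|}{m+1}.\tag{3.5}$$

Now let $k\ge1$ and $v\in V\cap T_{s_k}\cap O$, say $v\in H_t$. We have just seen that $t$ is not on the branch, so $T_t\cap T_{s_{|t|}}=\emptyset$. This implies that $x\notin T_t$. It also implies that $|t|>k$, because $v\in T_t\cap T_{s_k}$. By (3.3),
$$\|v-x\|>r_t/2=2|t|\rho_t\ge2k\,\varrho_O(v).$$
In particular $x\notin O$. Furthermore, $\varrho_O(v)\le\|v-x\|/(2k)$ for all $v\in V\cap T_{s_k}$, and this set is a neighborhood of $x$ in $V$. Together with (3.5), this gives (3.1).

*Step 4: assembling one set.* Enumerate as $W_1,W_2,\dots$ all the sets $O_k$ and $O(\Psi,m)$, where $\Psi$ runs through the mappings $y\mapsto\Phi_n(qy)$ with $q>0$ rational.

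Let $V\ne\{0\}$ be closed and not $\Phi$-invariant. For some $n$, the set $\{v\in V:\Phi_n(v)\notin V\}$ is non-empty and open in $V$. It therefore contains a vector of positive rational norm. By Step 3, some $W_j$ rejects $V$.

Finally, put
$$W:=\big(B(0,1)\setminus\{0\}\big)\cup\bigcup_{j\ge1}2^jW_j.$$
All $W_j$ lie in $Q$, so $W$ coincides with $2^jW_j$ in a neighborhood of $2^jQ$. Hence $W$ rejects every subspace rejected by some $W_j$. It rejects $\{0\}$ as well, because $\varrho_W(h)=\|h\|$ for small $h$. □

## 4. Convex sets associated with the mappings in Proposition 2.2

Non-invariance can also be detected by a convex set that the subspace narrowly misses.

**Proposition 4.1.** *Let $\Phi$ be a sequence of continuous mappings $X\to B_X$. There are numbers $\delta_j>0$ and non-empty families $\mathcal K_j$, $j\ge1$, such that:*

*(i) $\mathcal K_j$ is a $\delta_j$-separated family of non-empty closed convex subsets of $\{x:2\delta_j\le\|x\|\le1\}$;*

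*(ii) for every non-zero closed subspace $V$ that is not $\Phi$-invariant, there are $j$ and $K\in\mathcal K_j$ with $0<\operatorname{dist}(K,V)<\delta_j/2$.*

*Proof.* Take the base $\mathcal B$ from Lemma 2.1 and keep only those $U$ with $0\notin\overline U$. Divide them into countably many non-empty classes, each of which is $\delta$-separated and lies in an annulus $\{2\delta\le\|x\|\le M\}$. Here $\delta$ and $M$ depend on the class.

For each $U$ choose $a_{U,0}$ and $\tau_U>0$ with $a_{U,0}+\tau_UB_X\subset U$. Define
$$a_{U,n}:=a_{U,0}+\tau_U\Phi_n(a_{U,0})\in U\qquad(n\ge1),$$
$$K(U,n,\lambda):=(1-\lambda)a_{U,n}+\lambda\overline U\subset\overline U\qquad(n\ge0,\ 0\le\lambda\le1).$$
Fix a class, an integer $n\ge0$ and a rational $\lambda\in[0,1]$. As $U$ runs through the class, the sets $M^{-1}K(U,n,\lambda)$ form a family satisfying (i), with constant $\delta/M$. Enumerate all these families as $\mathcal K_1,\mathcal K_2,\dots$

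Let $V$ be as in (ii). There are $l$ and $y\in V\setminus\{0\}$ with $\Phi_l(y)\notin V$. Choose $U\ni y$ so small that $0\notin\overline U$ and $\Phi_l(U)\cap V=\emptyset$. Then $a_{U,l}-a_{U,0}\notin V$, so $a_{U,n}\notin V$ for $n=0$ or for $n=l$. For this $n$, the function
$$\lambda\longmapsto\operatorname{dist}\big(K(U,n,\lambda),V\big)$$
is positive at $0$ and vanishes at $1$. It is continuous because $U$ is bounded. Hence at some rational $\lambda$ its value lies in $(0,\delta/2)$, where $\delta$ is the constant of the class of $U$. Dividing by $M$ gives (ii). □

## 5. Main results

We now combine the preceding propositions.

**Theorem 5.1.** *Let $\mathcal R$ be a rich family in a non-zero Banach space $X$. There is a non-empty closed set $F\subset X$ such that the $1$-Lipschitz function $f:=-d_F$ has the following property. Every $V\in\mathcal S(X)\setminus\mathcal R$ contains a point $x$ at which*
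$$f|_V\text{ is Fréchet differentiable with derivative }0,\qquad\text{but}\qquad\partial_Ff(x)=\emptyset.$$
*In particular, $\mathcal D(f)\subset\mathcal R$.*

*Proof.* Take $\Phi$ from Proposition 2.2 and $W$ from Proposition 3.1, and put $F:=X\setminus W$. Any $V\in\mathcal S(X)\setminus\mathcal R$ fails to be $\Phi$-invariant, so (3.1) holds at some $x\in V\cap F$. Thus $(f|_V)'(x)=0$.

Suppose that $x^*\in\partial_Ff(x)$. Since $f\le0=f(x)$, we get $\langle x^*,h\rangle\le o(\|h\|)$, and so $x^*=0$. But then $d_F(x+h)=o(\|h\|)$ for $h\in X$, contrary to (3.1). □

For separable $X$ one may take $\mathcal R=\{X\}$, and then no proper closed subspace reduces $f$.

The next theorem shows that the obstruction does not depend on empty subdifferentials. It also shows that no fixed multiplicative loss in the constant $c$ of Theorem 1.2(i) removes it.

**Theorem 5.2.** *Let $\mathcal R$ be a rich family in a non-zero Banach space $X$. There is a non-empty closed set $G\subset X$ such that $g:=d_G$ has the following property. For every $V\in\mathcal S(X)\setminus\mathcal R$ and every $\varepsilon>0$ there is $x\in V$ such that:*

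*(a) $g$ is convex in a neighborhood of $x$, and all its subgradients at $x$ have norm $1$;*

*(b) $g|_V$ has a subgradient at $x$ of norm at most $\varepsilon$.*

*Proof.* Apply Propositions 2.2 and 4.1. Put $\mu_0:=1$ and $\mu_j:=\mu_{j-1}/\delta_j$, so that $\mu_j\ge2\mu_{j-1}$. Fix $e\in S_X$ and set
$$G:=\{e\}\cup\bigcup_{j\ge1}\ \bigcup_{K\in\mathcal K_j}\mu_jK.$$
The sets with index $j$ are $\mu_{j-1}$-separated and lie in $\{2\mu_{j-1}\le\|x\|\le\mu_j\}$. Hence $G$ is closed, and each $L=\mu_jK$ is at distance at least $\mu_{j-1}$ from the rest of $G$. Consequently $g=d_L$ on the open convex set $\{d_L<\mu_{j-1}/2\}$.

If $V=\{0\}$, take $x=0$, near which $g=\|\cdot-e\|$. For any other $V\in\mathcal S(X)\setminus\mathcal R$, Proposition 4.1 gives $L=\mu_jK$ with
$$0<\inf_Vd_L<\mu_{j-1}/2.$$
By Ekeland's variational principle there is $x\in V$, with $d_L(x)<\mu_{j-1}/2$, which minimizes $d_L+\varepsilon\|\cdot-x\|$ on $V$. The Moreau–Rockafellar theorem yields (b).

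The function $d_L$ is convex and $1$-Lipschitz. Any subgradient $x^*$ of it at $x$ satisfies $\langle x^*,x-w\rangle\ge d_L(x)>0$ for all $w\in L$. Therefore $\|x^*\|=1$, and (a) follows. □

Near these points both $g$ and $g|_V$ are continuous and convex. So Theorem 5.2 holds equally for the Fréchet, Dini–Hadamard, limiting, approximate and Clarke subdifferentials.

In Hilbert spaces, even Gregory's reduction for convex functions has a converse.

**Theorem 5.3.** *Let $\mathcal R$ be a rich family in a Hilbert space $X$, and let $V_0\in\mathcal S(X)$ be infinite-dimensional. There is a continuous convex function $\varphi:X\to\mathbb R$ with the following property. Every $V\in\mathcal S(X)\setminus\mathcal R$ with $V\supset V_0$ contains a point at which $\varphi|_V$ is Fréchet differentiable but $\varphi$ is not Gâteaux differentiable.*

*Proof.* Put $Z:=V_0^\perp$. If $Z=\{0\}$, then $V_0=X\in\mathcal R$ and there is nothing to prove. Otherwise,
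$$\mathcal R':=\{Y\in\mathcal S(Z):V_0\oplus Y\in\mathcal R\}$$
is rich in $Z$. Apply Propositions 2.2 and 4.1 to it. Put $G_j:=\bigcup\mathcal K_j$ for $j\ge1$, and $G_0:=\{e\}$ with $e\in S_Z$. For $j\ge0$ and $t\in[2j,2j+2]$ define
$$h_t(z):=\big(1-|t-2j-1|-d_{G_j}(z)^2\big)^+,\qquad z\in Z.$$
These functions vanish when $t$ is an even integer. They satisfy $0\le h_t\le1$ and $|h_t-h_s|\le|t-s|$ for all $s,t\ge0$. Each function $\|\cdot\|^2+h_t$ is convex, because of the identity used in [Asplund69]:
$$\|z\|^2-d_{G_j}(z)^2=\sup_{w\in G_j}\big(2\langle z,w\rangle-\|w\|^2\big).$$

We use $V_0$ to store the parameter $t$. Identify $V_0$ with $L_2(0,\infty)$ and take the usual helix $\gamma(t):=\sqrt2\,1_{(0,t)}$. For $v\in V_0$ and $z\in Z$ put
$$\varphi(v+z):=\|v\|^2+\|z\|^2+\sup_{t\ge0}\big(h_t(z)-\|v-\gamma(t)\|^2\big).$$
Since $\|v\|^2-\|v-\gamma(t)\|^2$ is affine in $v$, the function $\varphi$ is a supremum of convex functions. It is bounded on bounded sets, and hence continuous. Moreover,
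$$|t-s|=\tfrac12\|\gamma(t)-\gamma(s)\|^2\le\|v-\gamma(t)\|^2+\|v-\gamma(s)\|^2.$$
Use this to bound the supremum from above, and take $t=s$ to bound it from below. For every $s\ge0$ we obtain
$$\big|\varphi(v+z)-\|v\|^2-\|z\|^2-h_s(z)\big|\le\|v-\gamma(s)\|^2.\tag{5.1}$$

Let $V=V_0\oplus Y$ with $Y\in\mathcal S(Z)\setminus\mathcal R'$. If $Y=\{0\}$, take $j=0$ and $K=\{e\}$. Otherwise take $j$ and $K$ from Proposition 4.1(ii). The convex, continuous and coercive function $d_K$ attains its minimum on $Y$ at some $z_0$. We have $\tau:=d_K(z_0)^2\in(0,1]$, and $d_{G_j}=d_K$ near $z_0$. For $s:=2j+\tau$ it follows that
$$h_s=(\tau-d_K^2)^+\quad\text{near }z_0.$$
So $h_s$ vanishes on a neighborhood of $z_0$ in $Y$. By (5.1), $\varphi|_V$ is Fréchet differentiable at $x:=\gamma(s)+z_0$.

Let $p$ be the point of $K$ nearest to $z_0$. For small $\theta>0$,
$$h_s\big(z_0+\theta(p-z_0)\big)\ge\tau(2\theta-\theta^2).$$
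Since $h_s\ge0=h_s(z_0)$, the function $h_s$ is not Gâteaux differentiable at $z_0$. By (5.1), neither is $\varphi$ at $x$. □

We do not know whether Theorem 5.3 has an analogue in every Banach space.

The remaining statements hold for general $X$. The first says in what sense Theorem 1.2 cannot be improved.

**Corollary 5.4.** *For $\mathcal F\subset\mathcal S(X)$ the following assertions are equivalent:*

*(a) $\mathcal F$ contains a rich family;*

*(b) $\mathcal F\supset\mathcal D(f)$ for some Lipschitz function $f$ on $X$;*

*(c) for some Lipschitz function $f$ on $X$, the family $\mathcal F$ contains every $V\in\mathcal S(X)$ which satisfies Theorem 1.2(ii) at all of its points.*

*Proof.* Theorem 5.1 shows that (a) implies (b) and (c). Theorem 1.2 gives both converses. □

Thus, if Theorem 1.2 holds with some other class of families in place of the rich ones, even just for Lipschitz functions, then every rich family already contains a family of that class.

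**Remark 5.5.** The reduction of non-zeroness of Fréchet normal cones in [Fabian-Ioffe15] is optimal too, among subspaces containing one fixed vector. Write $X=Z\oplus\mathbb Re$ with $Z\ne\{0\}$ a closed hyperplane. Apply Theorem 5.1 to the rich family $\{Y\in\mathcal S(Z):Y\oplus\mathbb Re\in\mathcal R\}$, and let $\Omega\subset X$ be the epigraph of the resulting function. The epigraph of a Lipschitz function has a non-zero Fréchet normal at a point of the graph exactly when the function is Fréchet subdifferentiable there. So every $V\in\mathcal S(X)\setminus\mathcal R$ containing $e$ has a point where the normal cone of $\Omega\cap V$ in $V$ is non-zero and that of $\Omega$ is zero.

Next we determine which extra properties may be demanded of a separable reducing subspace.

**Corollary 5.6.** *Let $\mathcal P\subset\mathcal S(X)$. Every Lipschitz function on $X$ is reduced by at least one member of $\mathcal P$ if and only if $\mathcal P$ meets every rich family.*

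*Proof.* Apply Corollary 5.4 to $\mathcal S(X)\setminus\mathcal P$. □

It is not enough that $\mathcal P$ be cofinal.

**Example 5.7.** *In $X=C_0[0,\omega_1)$ every separable subspace lies in a separable $1$-complemented one. Nevertheless, there is a Lipschitz function $f$ such that every projection of $X$ onto a member of $\mathcal D(f)$ has norm at least $2$.*

Let $X_\alpha$, $\alpha<\omega_1$, consist of the functions vanishing on $[\alpha,\omega_1)$. The spaces $X_{\alpha+1}$ are cofinal in $\mathcal S(X)$, and multiplication by $1_{[0,\alpha]}$ is a norm-one projection onto $X_{\alpha+1}$. The spaces $X_\delta$, with $\delta$ a limit ordinal, form a rich family. Take $f$ from Theorem 5.1 for this family.

Let $P$ be a projection onto such an $X_\delta$, and put $u:=1_{[0,\delta]}$. For a successor $\beta<\delta$, the vector $u-2\cdot1_{\{\beta\}}$ has norm one, and its image under $P$ takes the value $(Pu)(\beta)-2$ at $\beta$. This tends to $-2$ as $\beta\to\delta$. Hence $\|P\|\ge2$.

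Finally, one may ask for proper reducing subspaces that are as large as possible. An infinite cardinal $\kappa$ is *Jónsson* if every algebra of cardinality $\kappa$, with countably many finitary operations, has a proper subalgebra of cardinality $\kappa$. Measurable cardinals are Jónsson, whereas no $\aleph_n$ with $n$ finite is. There are no Jónsson cardinals in the constructible universe. See [Kanamori03].

**Corollary 5.8.** *Let $X$ have uncountable density $\kappa$. Every Lipschitz function on $X$ is reduced by a proper closed subspace of density $\kappa$ if and only if $\kappa$ is a Jónsson cardinal.*

*Proof.* We shall use twice that a finite subset of a $\Phi$-invariant subspace $V$ lies in a separable $\Phi$-invariant subspace of $V$. To obtain it, close the set under the $\Phi_n$ and rational linear combinations, and take the norm closure.

Suppose that $\kappa$ is not Jónsson. Equip the base $\mathcal B$, which has cardinality $\kappa$, with operations witnessing this. Write $\mathcal B(V):=\{U\in\mathcal B:U\cap V\ne\emptyset\}$. This set is countable for separable $V$, and $\mathcal B(\overline{\bigcup V_n})=\bigcup\mathcal B(V_n)$. Closing off in countably many steps therefore shows that
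$$\mathcal R:=\{V\in\mathcal S(X):\mathcal B(V)\text{ is a subalgebra}\}$$
is rich. Take $\Phi$ and $f$ as in the proof of Theorem 5.1. Proposition 3.1 does not assume separability, so any closed subspace $V$ reducing $f$ is $\Phi$-invariant. By the opening observation, $\mathcal B(V)$ is a subalgebra. If $V$ has density $\kappa$, this subalgebra has cardinality $\kappa$. Then it equals $\mathcal B$, and $V=X$.

Now let $\kappa$ be Jónsson and let $f$ be given. Theorem 1.2 and Proposition 2.2 provide a sequence $\Phi$ whose separable invariant subspaces reduce $f$. By the opening observation, all its invariant subspaces do.

Choose a $1$-separated set $E\subset X$ of cardinality $\kappa$. Choose a dense set $D\supset E$ of cardinality $\kappa$ that is closed under addition, rational multiples and the $\Phi_n$. Add two more operations on $D$: a bijection $b:D\to E$, and a mapping $\pi:D\to D$ such that $\pi(w)=z$ whenever $\|w-b(z)\|<\frac12$.

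Let $A$ be a proper subalgebra of cardinality $\kappa$. Then $V:=\overline A$ is a $\Phi$-invariant subspace. It has density $\kappa$, since it contains $b(A)$. If $b(z)\in V$, then $z=\pi(w)$ for some $w\in A$, and so $z\in A$. As $A\ne D$, we conclude that $V\ne X$. □
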